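# Nonasymptotic bounds on the width of Lipschitz neural network interpolants in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The interpolation of 1-Lipschitz data on $K$ arbitrary points of $\mathbb R^d$ by neural networks with one hidden layer is considered. For every $\Lambda>1$, polynomially many neurons suffice to interpolate with Lipschitz constant $\Lambda$, whatever the dimension. Up to a factor $d$ and logarithmic factors, the number of neurons needed in the worst case is $K^{1+\Lambda^{-2+o(1)}}$ as $\Lambda\to\infty$. The lower bound holds for all activation functions and all weights. In particular, width nearly linear in $K$ permits a Lipschitz constant of order $\sqrt{\log K}$, and this is optimal up to a factor $\sqrt{\log\log K}$. As an application, error bounds for least squares estimates on finite designs are extended to arbitrary bounded designs, with linear dependence on the dimension.

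**Keywords** Neural networks · Lipschitz extension · Robust interpolation · Nonparametric regression · Curse of dimensionality

## 1 Introduction

A feedforward neural network with one hidden layer of $k$ neurons is a function

$$f(x)=c_0+\sum_{i=1}^k c_i\,\sigma(a_i^Tx+b_i)\qquad(x\in\mathbb R^d),\tag{1}$$

with $a_i\in\mathbb R^d$ and $b_i,c_i\in\mathbb R$. Here $\sigma$ is a squashing function, i.e., it is nondecreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$.

Hamers and Kohler (2006) used such networks to estimate a regression function $m(x)=\mathbf E\{Y|X=x\}$ from $n$ independent copies of $(X,Y)$. If $X$ takes only $K$ values, their least squares estimate has expected $L_2$ error $O(dK\log(n)/n)$. They proved corresponding bounds for additive functions and sums of ridge functions.

They chose finite designs in order to get around difficult approximation problems. Only $K$ values have to be fitted, and their Lemma 5.1 does this by projecting the design onto a line and building a staircase. But a projection brings distant points close together, so the staircase is steep and may be useless after a slight perturbation of the design. An interpolant with a Lipschitz constant comparable to that of $m$ would remain accurate near the design. Finite designs would then serve as models for all designs which are close to a set of $K$ points. This leads to the following question.

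*How many neurons are needed in (1) to interpolate a 1-Lipschitz function on $K$ points of $\mathbb R^d$ with Lipschitz constant at most $\Lambda$?*

For unrestricted functions $\Lambda=1$ is possible (McShane 1934). Networks (1) with a given Lipschitz constant are dense in the corresponding Lipschitz class (Eckstein 2020), but this gives no polynomial bound on $k$. The constructions of robust or Lipschitz networks for general data in Yu, Gao and Zhang (2024), Egosi, Yehudai and Shamir (2025) and Goujon (2026) use several hidden layers. With one hidden layer even a radial function can require exponentially many neurons (Eldan and Shamir 2016). A radial bump can be approximated to fixed accuracy with polynomially many neurons (Safran, Eldan and Shamir 2019), but adding up $K$ such approximations calls for accuracy of order $1/K$.

More is known for random labels on random points of a sphere, with the Lipschitz constant measured on the sphere. Bubeck, Li and Nagaraj (2021) conjectured that it is at least of order $\sqrt{K/k}$. Versions of this law of robustness were proved by Bubeck and Sellke (2023) and Shmalo (2026). It never demands more than about $K$ neurons.

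In this article we treat arbitrary data in arbitrary dimension. We show that polynomial width suffices for every fixed $\Lambda>1$, that nearly linear width suffices for no fixed $\Lambda$, and that the excess in the exponent of $K$ is of order $\Lambda^{-2}$ up to a factor $\log\Lambda$. To our knowledge neither a polynomial upper bound nor a superlinear lower bound has been published.

The upper bound rests on a multiscale Lipschitz extension whose pieces have small norms in Gaussian kernel spaces. The usual cutoff functions are replaced by averages of finite rank projections, and the main work is to show that these act like slowly varying cutoffs. Several ingredients are borrowed. The operators in Sect. 3 are the classical ones of Fock space (Bargmann 1961). The Hilbert–Schmidt argument in Sect. 4 is modelled on Vybíral (2020). The sampling of neurons follows Barron (1993) and Bach (2017), and the use of random projections for Lipschitz extension goes back to Johnson and Lindenstrauss (1984). The lower bound uses the observation of Eldan and Shamir (2016) that a windowed network has its spectrum in $k$ tubes.

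### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\operatorname{Lip}(f)$ is the Lipschitz constant of $f$ on its whole domain. The aspect ratio of a finite set is its diameter divided by the smallest distance between two of its points. The *outer weight* of the network (1) is $\sum_{i\ge1}|c_i|$. We write $\xi,\xi'$ for independent standard normal vectors, $\gamma$ for their distribution, and $H_tu(x)=\mathbf E\,u(x+\sqrt t\,\xi)$. The letter $C$ denotes positive absolute constants and $C_\sigma$ constants depending only on $\sigma$. Both may change from line to line.

### 1.2 Outline

Section 2 contains the main results. The projections are studied in Sect. 3 and used in Sect. 4 to construct the extension. In Sect. 5 the extension is converted into a network. The proofs of the main results are completed in Sect. 6.

## 2 Main results

Call a squashing function *regular* if it is Lipschitz continuous and its derivative has a version of bounded variation. Examples are the logistic function, the normal distribution function and the ramp $y_+-(y-1)_+$. The last example shows that ReLU networks are covered as well. Set

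$$\kappa(\Lambda)=\frac{1+|\log(\Lambda-1)|}{(\Lambda-1)^2}\qquad(\Lambda>1).$$

**Theorem 2.1** *Let $\sigma$ be regular, $d\in\mathbb N$ and $\Lambda>1$. Let $S\subset\mathbb R^d$ have $K\ge2$ points and aspect ratio $\rho$, and let $m:S\to\mathbb R$ satisfy $\operatorname{Lip}(m)\le1$. Then there is a network (1) with $f=m$ on $S$, $\operatorname{Lip}(f)\le\Lambda$ and*

$$k\le C_\sigma\cdot d\cdot K^{1+C\kappa(\Lambda)}\cdot\log^{13}(K\rho).$$

The exponent of $K$ has to exceed one, even if each neuron may use its own activation function.

**Theorem 2.2** *Let $K\ge C$ and $d\ge\log_2K$. There are a set $S\subset\mathbb R^d$ with $K$ points and aspect ratio at most $4$, and a function $m:S\to\mathbb R$ with $\operatorname{Lip}(m)\le1$, such that the following holds for all $\Lambda\ge1$. If*

$$f(x)=\sum_{i=1}^kh_i(a_i^Tx),$$

*with arbitrary $h_i:\mathbb R\to\mathbb R$, satisfies $f=m$ on $S$ and $\operatorname{Lip}(f)\le\Lambda$, then*

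$$k\ge\frac{K^{1+1/(C\Lambda^2)}}{C\,\Lambda^4\log^6K}.$$

Suppose that $d\ge\log_2K$ and that $d$ and $\log\rho$ are $K^{o(1)}$. For fixed $\Lambda\ge2$ the worst-case exponent of $K$ then lies between

$$1+\frac1{C\Lambda^2}\qquad\text{and}\qquad1+\frac{C\log\Lambda}{\Lambda^2}.$$

For $\Lambda=2+\sqrt{\log K}$, Theorem 2.1 gives $k\le C_\sigma dK\log^C(K\rho)$. Conversely, on the data of Theorem 2.2, any bound $k\le K\log^{O(1)}K$ forces $\Lambda$ to be at least of order $\sqrt{\log K/\log\log K}$.

We return to regression. Assume $|Y|\le L$ a.s. for some $L\ge1$, and let $\mu$ be the distribution of $X$. For $2\le K\le n$ let $\mathcal F_n$ consist of all networks (1) with

$$k=\lceil C_\sigma K\log^{13}n\rceil\qquad\text{and}\qquad\sum_{i=0}^k|c_i|\le\beta_n:=C_\sigma Ln^3,$$

where $C_\sigma$ is sufficiently large. Let $m_n$ be a minimizer of $\sum_{i=1}^n|f(X_i)-Y_i|^2$ over $\mathcal F_n$, truncated at $\pm L$. As usual we assume that a minimizer exists.

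**Theorem 2.3** *Let $\sigma$ be regular and assume*

$$m(x)=m_1(B_1x)+\dots+m_{d^*}(B_{d^*}x),$$

*where $B_j\in\mathbb R^{d_j\times d}$, $\|B_jX\|\le1$ a.s., and $m_j:\mathbb R^{d_j}\to[-L,L]$ satisfies $\operatorname{Lip}(m_j)\le M\le n$. Then for all nonempty subsets $S_j$ of the unit balls of $\mathbb R^{d_j}$ with $\sum_j\operatorname{card}(S_j)\le K$,*

$$\mathbf E\int|m_n-m|^2d\mu\le C_\sigma L^2\log^{14}(Ln)\frac{dK}{n}+CM^2\log K\Bigg(\sum_{j=1}^{d^*}\sqrt{\mathbf E\operatorname{dist}(B_jX,S_j)^2}\Bigg)^2 .$$

*Remark 1* If $B_jX\in S_j$ a.s., the last term vanishes and we recover the three bounds of Hamers and Kohler (2006) up to logarithmic factors. For another example take $d^*=L=M=1$ and $B_1=I$, and suppose that the support of $\mu$ can be covered by $A\epsilon^{-s}$ balls of radius $\epsilon$ for all $\epsilon\le1$. The best $K$ gives the bound $(Ad/n)^{2/(2+s)}$, up to a factor $C_\sigma\log^{14}n$. Rates of this type were obtained with several hidden layers by Nakada and Imaizumi (2020); see also Jiao et al. (2023) and Nagler and Langer (2026).

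*Remark 2* Theorem 2.2 separates one hidden layer from two. Its points lie in dimension $d=\lceil\log_2K\rceil$, have distances at least $1/2$, and carry the values $\pm1/4$. Choose a matrix $G$ with $O(d)$ rows and $\|x\|\le\|Gx\|_1\le2\|x\|$ (Figiel, Lindenstrauss and Milman 1977). Then

$$\sum_{z\in S}m(z)\big(1-4\|G(x-z)\|_1\big)_+$$

is a 2-Lipschitz interpolant with two hidden ReLU layers and $O(K\log K)$ neurons.

*Remark 3* Theorem 2.2 remains true if the Lipschitz condition is imposed only on a sufficiently large ball (see the end of its proof). It is not a statement about the Lipschitz constant on a sphere through the data.

*Remark 4* We do not know whether the factors $d$ and $\log\rho$ in Theorem 2.1, or the factor $\log\Lambda$ in the exponent, are necessary. Our results do not say whether gradient descent finds the networks.

## 3 A family of projections adapted to a finite set

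Throughout Sects. 3–5 the dimension is denoted by $D$, and $S\subset\mathbb R^D$ has $K\ge2$ points. We work in the real space $L_2(\mathbb R^D)$ with norm $\|\cdot\|_2$. For $t>0$ put

$$\phi_{x,t}(y)=(2\pi t)^{-D/4}e^{-\|y-x\|^2/(4t)}.$$

Then, for bounded $u$,

$$\langle\phi_{x,t},u\,\phi_{x,t}\rangle=H_tu(x),\qquad\langle\phi_{x,t},\phi_{x',t}\rangle^2=e^{-\|x-x'\|^2/(4t)}.\tag{2}$$

For $j\ge0$ let $V_{j,t}$ be the span of the functions $p\,\phi_{z,t}$, where $z\in S$ and $p$ is a polynomial of degree at most $j$. Let $P_{j,t}$ be the orthogonal projection onto it. Exponential monomials are linearly independent, so $\dim V_{j,t}=K\binom{D+j}{D}$ and $P_{j,t}$ depends smoothly on $t$.

Fix $x\notin S$. We omit $x$ and $t$ from the notation where possible. For a unit vector $v$ define, on Schwartz functions of $y$, the mutually adjoint operators

$$A_v=\sqrt t\,\partial_v+\frac{v^T(y-x)}{2\sqrt t},\qquad A_v^*=-\sqrt t\,\partial_v+\frac{v^T(y-x)}{2\sqrt t}.$$

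Direct calculation gives

$$A_v\phi=0,\quad A_vV_j\subset V_j,\quad A_v^*V_j\subset V_{j+1},\quad\|A_v^*w\|_2^2=\|A_vw\|_2^2+\|w\|_2^2.\tag{3}$$

Let $\mathcal E(w)$ be the sum of $\|A_vw\|_2^2$ over an orthonormal basis of vectors $v$, and set

$$q_j(t)=\|P_{j,t}\phi_{x,t}\|_2^2\in(0,1),\qquad\mathcal E_j(t)=\mathcal E(P_{j,t}\phi_{x,t}).$$

The map which sends $w$ to $h(\xi)=(w/\phi)(x+\sqrt t\,\xi)$ is an isometry onto $L_2(\gamma)$. It sends $\phi$ to $1$, $A_v$ to $\partial_v$, and $V_{j,t}$ to

$$W_{j,t}=\operatorname{span}\big\{p(\xi)e^{\alpha_z^T\xi}:\deg p\le j,\ z\in S\big\},\qquad\alpha_z=\frac{z-x}{2\sqrt t}.$$

In particular $\mathcal E(w)=\mathbf E\|\nabla h(\xi)\|^2$, and the Gaussian Poincaré inequality reads

$$\|w-\langle w,\phi\rangle\phi\|_2^2\le\mathcal E(w).\tag{4}$$

**Lemma 3.1** *For all $j\ge0$ and $t>0$,*

$$t\,q_j'(t)\ge\mathcal E_j(t)\ge q_j(t)(1-q_j(t))\tag{5}$$

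*and*

$$q_{2j+1}(t/2)\le2q_j(t).\tag{6}$$

*Proof* The second inequality in (5) is (4) for $w=P_j\phi$.

Let $r$ be the component of the constant function $1$ orthogonal to $W_{j,t}$. Then

$$\mathbf E\,r(\xi)=\m\E\,r(\xi)^2=1-q_j(t),\qquad\mathbf E\|\nabla r(\xi)\|^2=\mathcal E_j(t).$$

The Ornstein–Uhlenbeck operator $U_sh(y)=\mathbf E\,h(e^{-s/2}y+\sqrt{1-e^{-s}}\,\xi)$ fixes $1$ and maps $W_{j,t}$ into $W_{j,e^st}$. Writing $r_l$ for the Hermite component of $r$ of degree $l$, we get, as $s\downarrow0$,

$$1-q_j(e^st)\le\mathbf E(U_sr)(\xi)^2=\sum_{l\ge0}e^{-ls}\,\mathbf E\,r_l(\xi)^2=1-q_j(t)-s\,\mathcal E_j(t)+o(s).$$

This proves the first inequality in (5).

To prove (6), put

$$\mathcal Bh(\alpha)=\mathbf E\,h(\xi+\alpha)=e^{-\|\alpha\|^2/2}\,\mathbf E\{h(\xi)e^{\alpha^T\xi}\}.$$

A function $h$ is orthogonal to $W_{j,t}$ if and only if all derivatives of $\mathcal Bh$ of order at most $j$ vanish at the points $\alpha_z$. Define

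$$\tilde r(y)=\mathbf E\Big\{r\Big(\frac{y+\xi'}{\sqrt2}\Big)\,r\Big(\frac{y-\xi'}{\sqrt2}\Big)\Big\}.$$

The vectors $(\xi\pm\xi')/\sqrt2$ are independent and standard normal. Hence $\mathcal B\tilde r(\alpha)=\mathcal Br(\alpha/\sqrt2)^2$ and, by Jensen's inequality, $\mathbf E\,\tilde r(\xi)^2\le(1-q_j(t))^2$. The first identity shows that $\tilde r$ is orthogonal to $W_{2j+1,t/2}$. Therefore

$$(1-q_j(t))^2=\mathbf E\,\tilde r(\xi)\le\sqrt{1-q_{2j+1}(t/2)}\;(1-q_j(t)).$$

So $1-q_{2j+1}(t/2)\ge(1-q_j(t))^2$, which implies (6). □

For $J\in\mathbb N$ define

$$T_t=\frac1J\sum_{j=J}^{2J-1}P_{j,t},\qquad\theta(t)=\langle T_t\phi,\phi\rangle=\frac1J\sum_{j=J}^{2J-1}q_j(t).$$

By (5), $\theta$ is increasing, with values in $(0,1)$. The next lemma says that $T_t$ acts on $\phi$ almost like the number $\theta(t)$ and almost commutes with derivatives. Crucially, the errors are summable over all scales. We write $[A,T]=AT-TA$.

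**Lemma 3.2** *There is a function $\delta:(0,\infty)\to[0,\infty)$, depending on $x$, such that for all $t$ and all unit vectors $v$*

$$\|T_t\phi-\theta(t)\phi\|_2\le\delta(t),\qquad\|[\partial_v,T_t]\phi\|_2\le\frac{3\delta(t)}{2\sqrt t},\qquad\int_0^\infty\delta(t)\frac{dt}t\le\frac{30}{\sqrt J}.$$

*Proof* Define $\delta$ by

$$J^2\delta^2=\sum_{j=J-1}^{2J-1}\mathcal E_j+q_{2J-1}-q_{J-1}.$$

*Step 1.* We first show that the commutators belonging to different $j$ are orthogonal. Write $A=A_v$. By (3), $[A,P_j]\phi=AP_j\phi$ lies in $V_j$. For $w\in V_{j-1}$ we have $A^*w\in V_j$, and so

$$\langle AP_j\phi,w\rangle=\langle\phi,A^*w\rangle=\langle A\phi,w\rangle=0.$$

Thus the vectors $AP_j\phi$ are mutually orthogonal. This gives $\|[A,T]\phi\|_2\le\delta$ and $\mathcal E(T\phi)\le\delta^2$. The first assertion now follows from (4).

Since $AV_j\subset V_j$, we have $P_jA^*\phi=P_jA^*P_j\phi$. Together with $A^*V_{j-1}\subset V_j$ this yields

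$$[A^*,P_j]\phi=(I-P_j)A^*P_j\phi=(I-P_j)A^*(P_j-P_{j-1})\phi.$$

This vector lies in $V_{j+1}$ and is orthogonal to $V_j$. By (3) its squared norm is at most $\mathcal E_j+\mathcal E_{j-1}+q_j-q_{j-1}$. Hence $\|[A^*,T]\phi\|_2\le\sqrt2\,\delta$. As $\partial_v=(A-A^*)/(2\sqrt t)$, the second assertion follows.

*Step 2.* Next we show that $q_{J-1},\dots,q_{2J-1}$ pass from $0$ to $1$ at nearly the same scale. By (5), $\log(q_{J-1}/(1-q_{J-1}))$ has derivative at least $1$ with respect to $\log t$. So there is a $t_*$ with $q_{J-1}(t_*)=1/2$, and for all $t$

$$q_{J-1}(t)\le t/t_*,\qquad1-q_{J-1}(t)\le t_*/t.$$

The $q_j$ increase with $j$. Hence (6) gives

$$q_j(t)\le4t/t_*,\qquad1-q_j(t)\le t_*/t\qquad(J-1\le j\le2J-1).$$

On $I_i=[2^it_*,2^{i+1}t_*]$, $i\in\mathbb Z$, both the increment of $q_j$ and the difference $q_{2J-1}-q_{J-1}$ are therefore at most $8\cdot2^{-|i|}$. Using (5) again,

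$$\int_{I_i}\delta(t)^2\frac{dt}t\le\frac{8(J+2)}{J^2}\,2^{-|i|}\le\frac{24}J\,2^{-|i|}.$$

Apply the Cauchy–Schwarz inequality on each $I_i$ and sum over $i$. □

## 4 A general result on Lipschitz extension

We now construct an approximate extension of the data. Inequality (9) below bounds the norm of each of its pieces in a Gaussian kernel space.

**Theorem 4.1** *Let $S$ have smallest distance $1$ and diameter $\rho$, and let $m:S\to\mathbb R$ satisfy $\operatorname{Lip}(m)\le1$. Let $J\in\mathbb N$, $0<\eta\le1$, $t_0=\eta^2/(8D)$, $t_1\ge\rho^2/\eta^2$ and $N=K\binom{D+2J}D$. Then there are functions $g_t:\mathbb R^D\to\mathbb R$, smooth in $(t,x)$, such that $g=\int_{t_0}^{t_1}g_t\,dt/t$ satisfies*

$$\operatorname{Lip}\big((m-g)|_S\big)\le2\eta,\tag{7}$$

$$\operatorname{Lip}(g)\le1+\eta+90\sqrt{D/J},\tag{8}$$

*and, for all finite families of $x_i\in\mathbb R^D$ and $\nu_i\in\mathbb R$,*

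$$\Big(\sum_i\nu_ig_t(x_i)\Big)^2\le NDt\sum_{i,l}\nu_i\nu_le^{-\|x_i-x_l\|^2/(4t)}.\tag{9}$$

*Proof* The assertions are unaffected by adding a constant to $m$. By McShane's theorem and truncation we may thus assume that $m$ is defined on $\mathbb R^D$, with $\operatorname{Lip}(m)\le1$ and $|m|\le\rho$. With $\Delta$ the Laplacian, put

$$u_t=-t\,\Delta H_tm,\qquad g_t(x)=\langle T_t\phi_{x,t},u_t\,\phi_{x,t}\rangle.$$

Gaussian integration by parts gives

$$u_t(x)=-\sqrt t\,\mathbf E\{\xi^T\nabla m(x+\sqrt t\xi)\},\qquad\partial_vu_t(x)=-\mathbf E\{(\|\xi\|^2-D)\,\partial_vm(x+\sqrt t\xi)\}.$$

From this and the heat equation,

$$|u_t|\le\sqrt{Dt},\qquad|\partial_vu_t|\le\sqrt{2D},\qquad H_tu_t=-t\frac{d}{dt}H_{2t}m.\tag{10}$$

Moreover, $|m-H_{2t_0}m|\le\sqrt{2Dt_0}=\eta/2$ and $\operatorname{Lip}(H_{2t_1}m)\le\rho/\sqrt{2t_1}\le\eta$.

*Step 1. Proof of (7).* For $z\in S$ we have $T_t\phi_{z,t}=\phi_{z,t}$. By (2) and (10), $g=H_{2t_0}m-H_{2t_1}m$ on $S$. Since distances in $S$ are at least $1$, (7) follows.

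*Step 2. Proof of (8).* By continuity it suffices to bound $\partial_vg(x)$ for $x\notin S$. The derivative of $\phi_{x,t}(y)$ in $x$ is minus its derivative in $y$. An integration by parts therefore gives

$$\partial_vg_t(x)=\langle[\partial_v,T_t]\phi,u_t\phi\rangle+\langle T_t\phi,(\partial_vu_t)\phi\rangle.$$

By Lemma 3.2, (2) and (10),

$$\big|\partial_vg_t(x)-\theta(t)\,H_t(\partial_vu_t)(x)\big|\le\big(\tfrac32+\sqrt2\big)\sqrt D\,\delta(t)\le3\sqrt D\,\delta(t).$$

The right-hand side contributes at most $90\sqrt{D/J}$ to the integral. Put $s(t)=\partial_vH_{2t}m(x)$, so that $|s|\le1$ and $|s(t_1)|\le\eta$. The main term contributes

$$-\int_{t_0}^{t_1}\theta(t)s'(t)\,dt=\theta(t_0)s(t_0)+\int_{t_0}^{t_1}s\,d\theta-\theta(t_1)s(t_1).$$

Because $\theta$ is increasing, this is at most $\theta(t_1)(1+\eta)\le1+\eta$ in absolute value.

*Step 3. Proof of (9).* Let $\mathcal M$ be multiplication by $u_t$. The sum $\sum_i\nu_ig_t(x_i)$ is the Hilbert–Schmidt inner product of $T_t\mathcal M$ and $\sum_i\nu_i\,\phi_{x_i,t}\otimes\phi_{x_i,t}$. The first operator has rank at most $N$ and operator norm at most $\sqrt{Dt}$, so its squared Hilbert–Schmidt norm is at most $NDt$. By (2), that of the second operator is the double sum in (9). □

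## 5 Interpolation properties of neural networks

Let $\sigma$ be regular and put $\psi(y)=\lambda(\sigma(\lambda y+1)-\sigma(\lambda y))$. This is a bounded probability density built from two neurons. Fix $\lambda$, depending only on $\sigma$, so large that its characteristic function satisfies $|\hat\psi|\ge1/2$ on $[-2,2]$. The derivative $\psi'$ is bounded, integrable and of bounded variation.

We use Theorem 3.1 of Hamers and Kohler (2006), with $c_2=1/R$, in the following form. Let $Z,Z_1,Z_2,\dots$ be i.i.d., and let $\mathcal G$ be a class of functions bounded by $R$ in absolute value whose empirical $L_1$-$\epsilon$-covering numbers are at most $\mathcal N$. Then

$$\mathbf E\sup_{h\in\mathcal G}\Big\{\mathbf Eh(Z)-\frac1n\sum_{l=1}^nh(Z_l)\Big\}\le\sup_{h\in\mathcal G}\frac{\mathbf Eh(Z)^2}R+\frac{10R\log\mathcal N}n+8\epsilon.\tag{11}$$

**Lemma 5.1** *Let $B\ge2$ and $0<\eta\le1$. Assume that $G:\mathbb R^D\to\mathbb R$ satisfies, for all finite families of $x_i$ and $\nu_i$,*

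$$\Big(\sum_i\nu_iG(x_i)\Big)^2\le B^2\max_{1/2\le s\le1}Q(s),\qquad Q(s)=\sum_{i,l}\nu_i\nu_le^{-s^2\|x_i-x_l\|^2/2}.$$

*Then there is a network $f$ with $\operatorname{Lip}(f-G)\le\eta$ which has at most $C_\sigma B^2\eta^{-2}(D+\log(B/\eta))^4$ neurons and outer weight at most $C_\sigma DB^2/\eta$.*

*Proof* It suffices to obtain $\operatorname{Lip}(f-G)\le C_\sigma\eta$.

*Step 1.* We represent $G$ as an integral of neurons. Let $\pi$ be the product of $\gamma$ and Lebesgue measure on $\mathbb R^D\times\mathbb R$, and let $\psi_x(a,b)=\psi(a^Tx+b)$. Note that $Q(s)=\mathbf E|\sum_l\nu_le^{\mathrm is\xi^Tx_l}|^2$. Plancherel's theorem in $b$ gives

$$\Big\|\sum_l\nu_l\psi_{x_l}\Big\|_{L_2(\pi)}^2=C^{-1}\int|\hat\psi(\omega)|^2Q(\omega)\,d\omega.$$

For $s\le\omega\le s(1+1/D)$ the density of $s\xi$ is at most $e$ times that of $\omega\xi$, so $Q(s)\le e\,Q(\omega)$. Consequently

$$Q(s)\le CD\Big\|\sum_l\nu_l\psi_{x_l}\Big\|^2_{L_2(\pi)}\qquad(1/2\le s\le1).$$

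Thus $\psi_x\mapsto G(x)$ extends to a bounded linear functional on $L_2(\pi)$. So there is an $\alpha$ with

$$G(x)=\int\alpha\,\psi_x\,d\pi\quad(x\in\mathbb R^D),\qquad\int\alpha^2d\pi\le CDB^2.$$

*Step 2.* We discard small coefficients and large inner weights. Put $W=\sqrt D+\sqrt{8\log(DB/\eta)}$, so that $\mathbf P\{\|\xi\|>W\}\le(\eta/(DB))^4$, and let

$$E=\{|\alpha|>\eta,\ \|a\|\le W\}.$$

Consider the $\pi$-integral of $|\alpha\,\psi'(a^Tx+b)\,a^Tv|$ for a unit vector $v$. Over $\{|\alpha|\le\eta\}$ it is at most $\eta\int|\psi'|$. Over $\{\|a\|>W\}$ it is, by the Cauchy–Schwarz inequality, at most

$$C_\sigma\sqrt D\,B\,\mathbf P\{\|\xi\|>W\}^{1/4}\le C_\sigma\eta.$$

Hence $G_E(x)=\int_E\alpha\psi_x\,d\pi$ satisfies $\operatorname{Lip}(G-G_E)\le C_\sigma\eta$. If $\pi(E)=0$ we are done.

*Step 3.* We sample. Let $\Gamma=\int_E\alpha^2d\pi$, draw $Z_l=(a_l,b_l)$ independently from $\Gamma^{-1}I_E\,\alpha^2d\pi$, and set

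$$f(x)=\frac\Gamma n\sum_{l=1}^n\frac{\psi(a_l^Tx+b_l)}{\alpha(Z_l)}.$$

Its outer weight is at most $2\lambda\Gamma/\eta$. Let $\mathcal G$ consist of the functions

$$(a,b)\mapsto\pm\,\Gamma I_E\,\alpha^{-1}\psi'(a^Tx+b)\,a^{(i)}\qquad(x\in\mathbb R^D,\ 1\le i\le D).$$

Integration along segments shows that $\operatorname{Lip}(f-G_E)$ is at most $\sqrt D$ times the supremum on the left-hand side of (11).

The functions in $\mathcal G$ are bounded by $R=C_\sigma DB^2W/\eta$, and their second moments are at most $\Gamma\int\psi'^2\le R\eta/\sqrt D$. The function $\psi'$ is a difference of two bounded monotone functions. The subgraphs of a monotone function applied to a linear space of dimension $D+1$ have VC dimension at most $D+2$. Hence, for $\epsilon=\eta/\sqrt D$,

$$\log\mathcal N\le C_\sigma D\big(D+\log(B/\eta)\big)$$

(Györfi et al. 2002, Theorems 9.4 and 9.5 and Lemma 16.3). With $n=\lceil RD^{3/2}(D+\log(B/\eta))/\eta\rceil$, the right-hand side of (11) is at most $C_\sigma\eta/\sqrt D$. So some realization of $f$ has the required properties. □

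**Lemma 5.2** *Let $S\subset\mathbb R^D$ have $K\ge2$ points and aspect ratio $\rho$, and let $m:S\to\mathbb R$ satisfy $\operatorname{Lip}(m)\le1$. For $J\in\mathbb N$ put*

$$\ell=D+J+\log(K\rho),\qquad k^*=C_\sigma K\binom{D+2J}D\ell^{11}.$$

*Then there is a network $f$ with at most $k^*$ neurons and outer weight at most $k^*\operatorname{diam}(S)$ such that*

$$f=m\ \text{ on }S,\qquad\operatorname{Lip}(f)\le1+200\sqrt{D/J}.$$

*Proof* By scaling, assume that the smallest distance in $S$ is $1$. Apply Theorem 4.1 with $\eta=1/(6J)$ and $t_1=2^pt_0$, where $p\le C\ell$ is the smallest admissible integer. Then

$$g(x)=\sum_{\tau}\sqrt\tau\,G_\tau(x/\sqrt\tau),\qquad G_\tau(x)=\frac1{\sqrt\tau}\int_\tau^{2\tau}g_t(\sqrt\tau x)\frac{dt}t,$$

where $\tau$ runs over $t_0,2t_0,\dots,2^{p-1}t_0$. By (9), each $G_\tau$ satisfies the assumption of Lemma 5.1 with $B^2=ND$, and $\log B\le C\ell$.

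Apply that lemma with accuracy $\eta/p$, rescale and add. We obtain a network $f_1$ with at most $C_\sigma N\ell^{10}$ neurons, outer weight at most $C_\sigma N\ell^5\rho$, and

$$\operatorname{Lip}(f_1)\le1+2\eta+90\sqrt{D/J},\qquad\operatorname{Lip}\big((m-f_1)|_S\big)\le3\eta\le\tfrac12.$$

Repeat the construction for the residual. After $i$ rounds and an adjustment of the constant term, the residual $r$ satisfies $|r|\le2^{-i}\rho$ on $S$. The sum of the networks has Lipschitz constant at most $(1+2\eta+90\sqrt{D/J})/(1-3\eta)$.

It remains to remove $r$. Fix $y_0$ with $\psi(y_0)>0$ and let $a=4K^2\xi/\psi(y_0)$. Since $\int\psi=1$,

$$\mathbf E\sum_{z\ne z'}\psi\big(y_0+a^T(z-z')\big)\le\psi(y_0)/10.$$

So for some $a$ with $\|a\|\le C_\sigma K^2\sqrt D$ this sum is at most $\psi(y_0)/2$. By diagonal dominance, $r$ is interpolated by a function $\sum_z\beta_z\psi(y_0+a^T(x-z))$ with $|\beta_z|\le C_\sigma2^{-i}\rho$. Its Lipschitz constant is at most $C_\sigma K^3\sqrt D\,2^{-i}\rho$, which is below $\eta$ for some $i\le C_\sigma\ell$. Adding up, and using $6\eta\le\sqrt{D/J}$, gives the assertion. □

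## 6 Proof of Theorems 2.1–2.3

We use the Johnson–Lindenstrauss estimate (see Dasgupta and Gupta 2003). Let $G$ have $D$ rows and either be a multiple of a uniformly random matrix with orthonormal rows, or have i.i.d. centred normal entries. Normalize it by $\mathbf E\|Gv\|^2=1$ for unit vectors $v$. Then

$$\mathbf P\big\{\big|\|Gv\|-1\big|>\epsilon\big\}\le2e^{-\epsilon^2D/C}\qquad(0<\epsilon<1).\tag{12}$$

*Proof of Theorem 2.1* By projecting onto the affine hull of $S$ we may assume $d\le K$. Put

$$\epsilon=\min\{1,\Lambda-1\},\qquad D=\lceil C\epsilon^{-2}\log K\rceil,\qquad r=\lceil d/D\rceil,$$

and regard $\mathbb R^d$ as a subspace of $\mathbb R^{rD}$. Split the rows of a uniformly random orthogonal matrix into $r$ blocks of $D$ rows and multiply each block by $\sqrt r$. The resulting matrices $G_1,\dots,G_r$ satisfy

$$\frac1r\sum_{l=1}^r\|G_lx\|^2=\|x\|^2\quad\text{for all }x.\tag{13}$$

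By (12) and a union bound we can fix them so that $\|G_l(z-z')\|\ge(1-\epsilon/10)\|z-z'\|$ for all $l$ and all $z,z'\in S$. Each $G_lS$ then has aspect ratio at most $2\sqrt K\rho$.

Let $\beta=2(400/(\Lambda-1))^2$ and $J=\lceil\beta D/2\rceil$. Lemma 5.2 provides networks $f_l$ on $\mathbb R^D$ with $f_l(G_lz)=m(z)$ for $z\in S$ and

$$\operatorname{Lip}(f_l)\le\frac{1+(\Lambda-1)/2}{1-\epsilon/10}\le\Lambda.$$

The function $f(x)=r^{-1}\sum_lf_l(G_lx)$ is of the form (1) and interpolates $m$. By (13) and the Cauchy–Schwarz inequality, $\operatorname{Lip}(f)\le\Lambda$.

It remains to count the neurons. Since $2J-2\le\beta D$, the binomial theorem gives

$$\binom{D+2J}D\le(D+1)^2\binom{D+2J-2}D\le(D+1)^2\Big((1+\beta)(1+1/\beta)^\beta\Big)^D.$$

Treating $\Lambda\ge2$ and $\Lambda<2$ separately, one finds

$$\log(1+\beta)+\beta\log(1+1/\beta)\le C\epsilon^2\kappa(\Lambda).$$

Also $\ell\le C\epsilon^{-4}\log(K\rho)$ and $r\le d$. The total number of neurons is thus at most

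$$C_\sigma\,d\,K^{1+C\kappa(\Lambda)}\epsilon^{-48}\log^{13}(K\rho),$$

and $\epsilon^{-48}\le K^{C\kappa(\Lambda)}$. □

*Proof of Theorem 2.2* By restriction to a subspace it suffices to treat $d=\lceil\log_2K\rceil$. By comparison of volumes, the unit ball contains a set $S$ of $K$ points with distances at least $1/2$.

*Step 1.* We choose the data. The polynomials of degree at most $r=\lfloor d/10\rfloor$ form a space of dimension at most $(11e)^{d/10}\le2^{d/2}\le K/4$. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the orthogonal complement of their restrictions to $S$, and let $\nu$ be the image under $\Pi$ of a standard normal vector. Then

$$\mathbf E\sum_z|\nu_z|=\sqrt{2/\pi}\sum_z\sqrt{\Pi_{zz}}\in[0.59K,\,0.8K],$$

and the variance of $\sum_z|\nu_z|$ is at most $K$ by the Poincaré inequality.

Put $\hat\nu(\omega)=\sum_z\nu_ze^{\mathrm i\omega^Tz}$. Its real and imaginary parts are centred normal with variance at most $K$. Take a union bound over a $1/K$-net of the ball of radius $K$ with at most $(3K^2)^d$ points. Since $\operatorname{Lip}(\hat\nu)\le\sum_z|\nu_z|$, we can fix $\nu$ such that

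$$K/2\le\sum_z|\nu_z|\le K,\qquad|\hat\nu(\omega)|^2\le Cd^2K\quad(\|\omega\|\le K).$$

For $\|\omega\|>K$ we have $|\hat\nu(\omega)|^2\le K\|\omega\|$. Let $\epsilon_0=2^{-15}$. Since $\nu$ annihilates the polynomials of degree at most $r$, Taylor's formula gives

$$|\hat\nu(\omega)|\le K\frac{\|\omega\|^{r+1}}{(r+1)!}\le K(10e\epsilon_0)^{d/10}\le1\qquad(\|\omega\|\le\epsilon_0d).$$

Put $t=1/(1024\Lambda^2d)$. The three bounds combine to

$$|\hat\nu(\omega)|^2e^{-t\|\omega\|^2/2}\le Cd^2K\,e^{-t\epsilon_0^2d^2/2}\,(1+\|\omega\|)\qquad(\omega\in\mathbb R^d).\tag{14}$$

Define $m(z)=1/4$ if $\nu_z\ge0$ and $m(z)=-1/4$ otherwise. Then $\operatorname{Lip}(m)\le1$, and $m$ does not depend on $\Lambda$.

*Step 2.* We locate the spectrum of $f$. We may take the $a_i$ to be unit vectors. If $v_i\perp a_i$ for all $i$, and $\tau_v$ denotes translation by $v$, then

$$(\tau_{v_1}-I)\cdots(\tau_{v_k}-I)f=0.\tag{15}$$

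Suppose that $\omega_0$ lies on none of the lines $\mathbb Ra_i$. Then we can choose $v_i^T\omega_0=\pi$ for all $i$, and the Fourier multiplier of (15) does not vanish at $\omega_0$. Hence the Fourier transform of the tempered distribution $f$ is supported on these $k$ lines.

Let $\mathrm{vol}_d$ be the volume of the unit ball. Let $\chi$ be the probability density proportional to $\min\{1,d(1-\|\omega\|)_+\}$. Since $(1-1/d)^d\ge1/4$,

$$\|\chi\|_2\le4/\sqrt{\mathrm{vol}_d},\qquad\|\nabla\chi\|_2\le4d/\sqrt{\mathrm{vol}_d}.$$

The window $w(x)=\int e^{\mathrm i\omega^Tx}\chi(\omega)\,d\omega$ is real, bounded by $1$, 1-Lipschitz, and at least $1/2$ on the unit ball. We have $|f(x)|\le\Lambda(2+\|x\|)$. By Plancherel's theorem, $F=fw$ can therefore be written as $F(x)=\int e^{\mathrm i\omega^Tx}\Phi(\omega)\,d\omega$ in the $L_2$ sense, with

$$\|\Phi\|_2\le2\Lambda\|\chi\|_2+\Lambda\|\nabla\chi\|_2\le8\Lambda d/\sqrt{\mathrm{vol}_d}.\tag{16}$$

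The support of $\Phi$ lies in the union $U$ of the $k$ tubes of radius $1$ around the lines $\mathbb Ra_i$. Using $\mathrm{vol}_{d-1}\le\sqrt d\,\mathrm{vol}_d$,

$$\int_U(1+\|\omega\|)e^{-t\|\omega\|^2/2}d\omega\le k\,\mathrm{vol}_{d-1}\int_{\mathbb R}(2+|s|)e^{-ts^2/2}ds\le\frac{Ck\sqrt d\,\mathrm{vol}_d}t.\tag{17}$$

*Step 3.* We smooth $F$. For $z\in S$ we have $|F(z+y)-F(z)|\le2\Lambda\|y\|$. Hence $|H_tF(z)-F(z)|\le2\Lambda\sqrt{td}=1/16$, while $\nu_zF(z)\ge|\nu_z|/8$. It follows that

$$\frac K{32}\le\sum_z\nu_zH_tF(z)=\int_U\Phi(\omega)\,\hat\nu(\omega)\,e^{-t\|\omega\|^2/2}d\omega.$$

The Cauchy–Schwarz inequality, together with (14), (16) and (17), yields

$$K^2\le C\Lambda^4d^{11/2}\,kK\exp\Big(-\frac{\epsilon_0^2d}{2048\Lambda^2}\Big),$$

which implies the assertion.

Finally we verify Remark 3. Suppose that for every $R$ there is an interpolating sum of $k$ ridge functions which is $\Lambda$-Lipschitz on the ball of radius $R$. Along a subsequence these sums converge locally uniformly and their directions converge. The limit is a $\Lambda$-Lipschitz interpolant on $\mathbb R^d$ which satisfies (15), and nothing else was used above. □

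*Proof of Theorem 2.3* Fix $j$ and write $U=B_jX$. Let $S_j'$ be a maximal $n^{-3}$-separated subset of $S_j$, and let $U'$ be a point of $S_j'$ nearest to $U$. Put $D=\lceil C\log K\rceil$. By (12) and Markov's inequality there is a matrix $G$ with $D$ rows which changes the distances in $S_j'$ by factors between $1/2$ and $2$ and satisfies

$$\mathbf E\|G(U-U')\|^2\le2\,\mathbf E\|U-U'\|^2.$$

Lemma 5.2 with $J=1$ gives a network $f_j$ with $f_j(Gz)=m_j(z)$ on $S_j'$ and $\operatorname{Lip}(f_j)\le CM\sqrt D$. (If $S_j'$ is a single point, take a constant.) It has at most $C_\sigma\operatorname{card}(S_j)\log^{13}n$ neurons, and its outer weight is at most $8M$ times this bound. Its constant term is at most $L$ plus the outer weight in absolute value. Moreover,

$$|f_j(GU)-m_j(U)|\le CM\sqrt D\,\|G(U-U')\|+M\|U-U'\|.$$

The sum $f$ of the $d^*$ networks $x\mapsto f_j(GB_jx)$ belongs to $\mathcal F_n$, and by Minkowski's inequality

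$$\int|f-m|^2d\mu\le CM^2\log K\Bigg(\frac{d^*}{n^3}+\sum_{j=1}^{d^*}\sqrt{\mathbf E\operatorname{dist}(B_jX,S_j)^2}\Bigg)^2 .$$

Theorem 4.1 of Hamers and Kohler (2006), combined with the covering number bound in their Sect. 6, states that

$$\mathbf E\int|m_n-m|^2d\mu\le\frac{100L^2\big((2d+5)k+1\big)\log\big(24eLn\beta_n(k+1)\big)+7}n+2\inf_{f\in\mathcal F_n}\int|f-m|^2d\mu.$$

Since $M\le n$ and $d^*\le K\le n$, the assertion follows. □
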